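# Minimax Rates for Fitting Smooth Multivariate Gaussian Random Fields from Any Number of Realizations

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider $N$ realizations of a $p$-variate Gaussian Random Field (GRF) with separable covariance, observed at $n$ locations in $\mathbb R^d$. Davanloo Tajbakhsh, Aybat and del Castillo (2016) obtained parameter accuracy $\epsilon$ from $N=\mathcal O(\log(np)/\epsilon^2)$ realizations, with a constant that grows with $n$, $p$ and the condition number of the covariance matrix. We first give a bound for general correlation families that improves with $p$. We then treat anisotropic correlation functions whose spectral density decays like $\exp(-\|\omega\|^\beta)$, for any $\beta>0$. On quasi-uniform locations with small spacing $h$, the minimax rate for the correlation parameters is $(Nnp)^{-1/2}\max\{n^{-1/d},h^\beta\}$. The result is non-asymptotic, allows $N=1$, and covers fixed and growing domains. Maximum likelihood attains the rate, and it can be computed by a grid search followed by a strongly convex problem.

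## 1. Introduction

GRFs are standard models for spatial data and for computer experiments. When several responses are recorded at each location, the covariance is often taken to be *separable*: a spatial correlation function with parameter $\theta^*$ multiplies a between-response covariance matrix $\Gamma^*$. The accuracy of an estimate depends on the numbers of realizations $N$, locations $n$ and responses $p$.

Davanloo Tajbakhsh et al. (2016) introduced the Generalized Sparse Precision matrix Selection (GSPS) estimator for this model, extending their scalar method (Davanloo Tajbakhsh et al., 2020). Their main theorem gives an error of order $N^{-1/2}$ and local strong convexity of the fitting criterion. It requires many realizations, and its constant deteriorates as locations or responses are added. Their simulations, in contrast, show errors that decrease with $n$, even for $N=1$.

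The effect of $n$ has mostly been studied for scalar fields, one sampling regime at a time. On growing domains with fixed spacing, Maximum Likelihood (ML) is asymptotically normal at rate $n^{-1/2}$ (Mardia and Marshall, 1984; Bachoc, 2014). In that regime Keshavarz et al. (2016) proved a minimax lower bound of order $n^{-1/2}$, and an upper bound of order $\sqrt{\log n/n}$ for a least-squares method.

On fixed domains, Castruccio (2026) gave an efficiency theory for spectral densities with power-law tails. It excludes densities that decay faster than every power, and hence the squared-exponential model used in the GSPS experiments. For that model, Loh and Lam (2000) proved consistency of a sieve ML estimator on a lattice. Qaqish et al. (2026) treated it with measurement noise, where the lengthscale rate is $(\log n/\log\log n)^{-(d+2)/2}$. For *unstructured* Kronecker covariances, Franks et al. (2021) proved bounds that do not involve condition numbers. We use their relative error for $\Gamma^*$.

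This paper determines how accuracy depends on $N$, $n$, $p$, the spacing $h$ and the smoothness $\beta$, for a class of infinitely differentiable correlation functions. The minimax rate for $\theta^*$ is

$$
\frac{1}{\Lambda\sqrt{Nnp}},\qquad \Lambda:=\min\{n^{1/d},\,h^{-\beta}\}. \tag{1}
$$

The class contains non-analytic ($\beta<1$), analytic ($\beta=1$) and entire ($\beta>1$) correlation functions. We are not aware of an earlier result that gives the rate across these classes or across domain sizes.

Section 2 recalls the GSPS guarantee and defines the estimator. Section 3 states the results, Section 4 specializes the rate, and Section 5 lists open questions. The longer proofs are in the appendix.

### 1.1. Notation

For vectors, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, $\ell_1$ and $\ell_\infty$ norms. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms, and $\mathbb S^n_{++}$ is the positive definite cone. We write $\mathcal B(z,s)$ for a closed Euclidean ball, $Q(z,s)=z+[-s,s]^d$ for a cube, and $\partial_u$ for differentiation in $\theta$ along a unit vector $u$.

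The positive constants $c,C$ may change from line to line. They are absolute in Lemma 1, Theorem 2 and Corollary 3. Elsewhere they depend only on $d,\Theta,A,W,\beta,K$ from assumptions A1–A3 below.

## 2. Preliminaries: the GSPS guarantee and the profile likelihood

Let $\Theta\subset\mathbb R^q$ be compact and convex, with nonempty interior and diameter $\delta_0$. For distinct locations $x_1,\dots,x_n$, let $R(\theta)=[\rho(x_i,x_j;\theta)]\in\mathbb S^n_{++}$ be the correlation matrix. We assume that it is continuously differentiable in $\theta$.

We observe $N$ independent draws from $\mathcal N(0,R(\theta^*)\otimes\Gamma^*)$, where $\theta^*\in\Theta$ and $\Gamma^*\in\mathbb S^p_{++}$. Put $\nu=Nn$ and $\mathbf R(\theta)=I_N\otimes R(\theta)$. Stacking the response vectors as rows gives

$$
Y=\mathbf R(\theta^*)^{1/2}Z\,\Gamma^{*1/2}\in\mathbb R^{\nu\times p},
$$

where $Z$ has independent standard normal entries.

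The main theorem of Davanloo Tajbakhsh et al. (2016) assumes that $\theta^*$ is interior, that $R$ is twice continuously differentiable, and that the matrices $\partial R(\theta^*)/\partial\theta_k$ are linearly independent. It states that, for small $\epsilon$, both GSPS errors are $\mathcal O(\epsilon)$ with probability $1-(np)^{-M}$. The sample size used in its proof is

$$
N\ \ge\ \frac{N_0}{\epsilon^2}\Big[160\,\max_i\Gamma^*_{ii}\ \frac{\kappa}{\gamma^*}\Big(\frac{b^*}{a^*}\Big)^2p\,(n+\|G\|_F)\Big]^2 . \tag{2}
$$

Here $N_0$ is of order $(M+2)\log(np)$, $G$ is a matrix of distances, and $\kappa$ and $\gamma^*$ are sensitivity and curvature constants of a least-squares problem. The ratio $b^*/a^*$ is at least the condition number of $R(\theta^*)\otimes\Gamma^*$.

We study ML instead of GSPS. Maximizing the likelihood over $\Gamma$ gives

$$
\hat\Gamma(\theta)=\frac1\nu Y^\top\mathbf R(\theta)^{-1}Y,\qquad F(\theta)=\frac1n\log\det R(\theta)+\frac1p\log\det\hat\Gamma(\theta).
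$$

The estimators are any $\hat\theta\in\operatorname{argmin}_\Theta F$ and $\hat\Gamma=\hat\Gamma(\hat\theta)$.

For $\Sigma\in\mathbb S^\nu_{++}$ and $p\le\nu$, the column space of $X=\Sigma^{1/2}Z$ has density

$$
\mathcal L_\Sigma(X)=(\det\Sigma)^{-p/2}\Big(\frac{\det X^\top\Sigma^{-1}X}{\det X^\top X}\Big)^{-\nu/2}
$$

with respect to the uniform law on $p$-dimensional subspaces (Chikuse, 1990). Consequently

$$
\mathcal L(\theta):=\exp\big\{-\tfrac{\nu p}{2}\big(F(\theta)-F(\theta^*)\big)\big\}
$$

is the likelihood ratio of the column space of $Y$ under $\theta$ against $\theta^*$. Its law does not depend on $\Gamma^*$.

## 3. Multivariate GRF Models

We begin with an arbitrary correlation family and arbitrary locations. Define

$$
H_u(\theta)=R(\theta)^{-1/2}\,\partial_uR(\theta)\,R(\theta)^{-1/2},\qquad \bar\lambda=\sup_{\theta,u}\|H_u(\theta)\|_2 .
$$

Integrating $|\partial_u\log(a^\top Ra)|\le\bar\lambda$ along a segment gives

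$$
e^{-\bar\lambda\|\theta-\theta'\|}R(\theta)\preceq R(\theta')\preceq e^{\bar\lambda\|\theta-\theta'\|}R(\theta). \tag{3}
$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $R(\theta)^{-1}R(\theta')$. Since $\Gamma$ absorbs any common factor, we measure separation by the symmetric quantity

$$
\Delta(\theta,\theta')^2=\min_{a\in\mathbb R}\sum_{i=1}^n\min\{(\log\lambda_i-a)^2,1\}.
$$

**Lemma 1.** *If $16p\le Nn$, then $\mathbb E\,\mathcal L(\theta)^{1/2}\le2\exp\{-cNp\,\Delta(\theta,\theta^*)^2\}$ for all $\theta\in\Theta$.*

*Proof.* See the appendix.

**Theorem 2.** *Let $0<\gamma\le\bar\gamma$ and $0<\delta\le\delta_0$ be such that, for all $\theta\in\Theta$ and all unit $u$,*

$$
\|H_u(\theta)\|_F\le\bar\gamma,\qquad \Delta(\theta,\theta^*)\ge\gamma\min\{\|\theta-\theta^*\|,\delta\}. \tag{4}
$$

*Suppose that $16p\le Nn$ and $Np\gamma^2\delta^2\ge Cq\log(\delta_0/\delta)$. For $0<t\le Nn$, put $\chi=q\log(2q\bar\gamma/\gamma)+t$. Then, with probability at least $1-2e^{-t}$,*

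$$
F(\theta)-F(\theta^*)\ge\frac{c\gamma^2}{n}\min\{\|\theta-\theta^*\|,\delta\}^2-\frac{C\chi}{Nnp}\quad\text{for all }\theta\in\Theta, \tag{5}
$$

$$
\|\Gamma^{*-1/2}\hat\Gamma\,\Gamma^{*-1/2}-I\|_2\le e^{\bar\lambda\|\hat\theta-\theta^*\|}\Big(1+C\sqrt{\frac{p+t}{Nn}}\Big)-1. \tag{6}
$$

*Proof.* See the appendix.

**Corollary 3.** *Suppose that the matrices $\partial R(\theta^*)/\partial\theta_k$ are linearly independent and that $R(\theta)\ne R(\theta^*)$ for $\theta\ne\theta^*$. Then (4) holds with $\delta=\delta_0$ and with constants $\gamma,\bar\gamma$ that do not depend on $N$, $p$ or $\Gamma^*$. If $16p\le Nn$ and $0<t\le Nn$, then with probability at least $1-2e^{-t}$ we have (6) and*

$$
\|\hat\theta-\theta^*\|\le\frac C\gamma\sqrt{\frac{\chi}{Np}} .
$$

*Proof.* The continuous function $\Delta(\cdot,\theta^*)$ vanishes only where $R(\theta)$ is proportional to $R(\theta^*)$. Both matrices have unit diagonal, so this happens only at $\theta^*$.

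As $s\downarrow0$, we have $\Delta(\theta^*+su,\theta^*)=s\min_a\|H_u(\theta^*)-aI\|_F+o(s)$, uniformly in $u$. The minimum vanishes only if $\partial_uR(\theta^*)=aR(\theta^*)$. The diagonal then forces $a=0$, which contradicts linear independence. Compactness now gives (4). Finally, apply (5) at $\hat\theta$. ∎

**Remark.** The identifiability condition is not listed in the GSPS theorem. No estimator can do without it, because parameters with the same $R(\theta)$ give the same law. Compactness of $\Theta$ is an additional assumption of this paper.

The dependence on $n$ is contained in $\gamma$ and $\bar\gamma$. We determine both, up to constants, under the following assumptions, in which $K\ge1$ and $\beta>0$.

**A1.** $\rho(x,x';\theta)=\phi(\|A(\theta)^{1/2}(x-x')\|)$. The map $A$ takes values in $\mathbb S^d_{++}$, is three times continuously differentiable near $\Theta$, and satisfies $\|A(\theta)-A(\theta')\|_2\ge\|\theta-\theta'\|/K$.

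**A2.** $\phi(0)=1$ and $\phi(\|x\|)=\int_{\mathbb R^d}e^{\mathrm i\omega^\top x}e^{-W(\|\omega\|)}d\omega$, where $W\in C^3(0,\infty)$ is nondecreasing and

$$
|s^jW^{(j)}(s)|\le K(1+s^\beta)^j\quad(s>0,\ j=1,2,3),\qquad sW'(s)\ge s^\beta/K\quad(s\ge1).
$$

**A3.** The locations lie in $[-L,L]^d$ for some $L\ge1$. With $h=Ln^{-1/d}$, any two locations are at least $h/K$ apart, and every point of the cube is within $Kh$ of a location.

**Remark.** A1 covers isotropy, the choice $A(\theta)=\operatorname{diag}(\theta)$, and general geometric anisotropy. A3 covers regular grids and moderately perturbed grids.

A2 holds for $W(s)=s^\beta+\text{const}$. It holds with $\beta=2$ for the squared exponential $\phi(s)=e^{-s^2}$, and with $\beta=1$ for every rational quadratic $\phi(s)=(1+s^2)^{-\alpha}$, $\alpha>0$. In the last case $e^{-W(s)}\propto s^\mu\mathcal K_\mu(s)$, where $\mu=\alpha-d/2$ and $\mathcal K_\mu$ is the modified Bessel function. The function $v=sW'=s\mathcal K_{\mu-1}/\mathcal K_\mu$ is positive, bounded near $0$, and asymptotic to $s$ at infinity. The identity $sv'=v^2+2\mu v-s^2$ gives the bounds for $j=2,3$.

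The next two lemmas show that $\Lambda$ in (1) measures the sensitivity of $R(\theta)$ from both sides. The threshold $h_0>0$ has the same dependence as the other constants. In particular, it does not depend on $L$.

**Lemma 4.** *Under A1–A3 with $h\le h_0$, for all $\theta\in\Theta$ and all unit $u$,*

$$
\|R(\theta)^{-1/2}\,\partial_u^jR(\theta)\,R(\theta)^{-1/2}\|_2\le C\Lambda^j,\qquad j=1,2,3 .
$$

*Proof.* See the appendix.

**Lemma 5.** *Under A1–A3 with $h\le h_0$, for all $\theta,\theta'\in\Theta$,*

$$
\Delta(\theta,\theta')^2\ge c\,n\min\{\Lambda^2\|\theta-\theta'\|^2,1\}.
$$

*Proof.* See the appendix.

We can now state the main result.

**Theorem 6.** *Assume A1–A3 with $h\le h_0$. Let $N\ge1$, $16p\le Nn$ and $1\le t\le cNn$.*

*(a) For all $\theta^*\in\Theta$ and $\Gamma^*\in\mathbb S^p_{++}$, with probability at least $1-2e^{-t}$,*

$$
\|\hat\theta-\theta^*\|\le\frac C\Lambda\sqrt{\frac{t}{Nnp}},\qquad \|\Gamma^{*-1/2}\hat\Gamma\,\Gamma^{*-1/2}-I\|_2\le C\sqrt{\frac{p+t}{Nn}} .
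$$

*(b) For every estimator $\tilde\theta$, even one that is given $\Gamma^*$,*

$$
\sup_{\theta^*\in\Theta}\Pr\Big(\|\tilde\theta-\theta^*\|\ge\frac c\Lambda\sqrt{\frac t{Nnp}}\Big)\ge\frac{e^{-t}}4 .
$$

*(c) There are constants $\zeta,\zeta'>0$ with the following property. If $\mathcal B(\theta^*,1/\Lambda)\subset\Theta$, then with probability at least $1-2e^{-t}$ we have $c\Lambda^2I\preceq\nabla^2F\preceq C\Lambda^2I$ on $\mathcal B(\theta^*,2\zeta/\Lambda)$. On the same event this ball contains the feasible set of STAGE-II in Algorithm 1, the minimizer $\hat\theta$ is unique, and the algorithm returns it.*

*Proof.* See the appendix.

**Remark.** Parts (a) and (b) match in $N$, $n$, $p$, $h$ and the confidence level. When $\theta^*$ is known, estimating $\Gamma^*$ reduces to estimating a covariance matrix from $Nn$ independent vectors. The bound for $\hat\Gamma$ is the classical optimal rate for that problem.

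> **Algorithm 1.** Two-stage computation of the ML estimator
>
> **input:** $Y$ and the locations
>
> STAGE-I: let $\theta_0$ minimize $F$ over a $(\zeta'/\Lambda)$-net of $\Theta$
>
> STAGE-II: let $\hat\theta$ minimize $F$ over $\Theta\cap\mathcal B(\theta_0,\zeta/\Lambda)$
>
> **return:** $\hat\theta$ and $\hat\Gamma(\hat\theta)$

### 3.1. Connection to GSPS

For fixed locations and $\Gamma^*=I_p$, the coefficient of $\epsilon^{-2}$ in (2) grows at least like $p^2$. In Corollary 3 it decreases like $1/p$, apart from the logarithm that the confidence level contributes. It is also the same for every $\Gamma^*$.

Under A1–A3 the difference is much larger. Delete one location and apply Lemma 7 of the appendix to the remaining ones, with a larger $K$. The deleted value can be predicted with variance at most $e^{-c\Lambda}$, so $R(\theta^*)$ has condition number at least $e^{c\Lambda}$. Hence (2) contains a factor exponential in $\Lambda$. By Theorem 6, the number of realizations needed for accuracy $\epsilon$ in $\theta^*$ is of order $t/(np\Lambda^2\epsilon^2)$, within the stated range of $N$. For large $n$, one realization suffices.

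These are guarantees for ML. We do not claim that GSPS itself attains them.

### 3.2. Computational Complexity

STAGE-I evaluates $F$ at $\mathcal O(\Lambda^q)$ points, which is $\mathcal O(n)$ when $q\le d$. By Theorem 6(c), STAGE-II is strongly convex with a bounded condition number. Projected gradient descent therefore reaches accuracy $\epsilon$ in $\mathcal O(\log(1/\epsilon))$ steps. Each evaluation of $F$ or its gradient takes $\mathcal O(n^3+Nn^2p+Nnp^2)$ operations.

Thus the *global* maximizer of the likelihood is found with high probability. The counts assume exact arithmetic. Since $R(\theta)$ is ill-conditioned, an implementation needs extended precision when $\Lambda$ is large.

## 4. Rates for specific models

The table gives the minimax rate (1) without its factor $(Np)^{-1/2}$.

| Correlation function | Fixed domain | General $L$ | Fixed spacing $h\le h_0$ |
|---|---|---|---|
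| $W(s)=s^\beta+\text{const}$, $\beta<1$ | $n^{-1/2-\beta/d}$ | $L^\beta n^{-1/2-\beta/d}$ | $n^{-1/2}$ |
| Rational quadratic | $n^{-1/2-1/d}$ | $L\,n^{-1/2-1/d}$ | $n^{-1/2}$ |
| Squared exponential | $n^{-1/2-1/d}$ | $n^{-1/2}\max\{n^{-1/d},L^2n^{-2/d}\}$ | $n^{-1/2}$ |

There are two transitions. On a fixed domain, smoothness improves the rate until $\beta=1$ and has no further effect. For $\beta>1$, the domain can grow to $L=n^{(\beta-1)/(\beta d)}$ before the rate deteriorates.

## 5. Conclusions and future research

We replaced a guarantee driven by the number of realizations with matching finite-sample bounds in all three sample sizes, the spacing and the smoothness. The local strong convexity in the GSPS theorem is retained, now with an explicit radius and a way to reach the convex region.

Several questions remain. The sharp rate is proved for quasi-uniform locations. Any design with small gaps can be thinned to satisfy A3, but for independent uniform locations this replaces $n$ by $n/\log n$. We have not tracked the dependence of the constants on $d$. Finally, the observations are exact, as in the GSPS model. It would be useful to connect (1) with the logarithmic rates of Qaqish et al. (2026) as the noise level vanishes.

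## Appendix

### Proof of Lemma 1

Write $\mathbb E_\Sigma$ for expectation when the argument of $\mathcal L_\bullet$ is $\Sigma^{1/2}Z$. By orthogonal invariance, $\mathbb E\mathcal L(\theta)^{1/2}=\mathbb E_I\mathcal L_\Sigma^{1/2}$, where $\Sigma=\operatorname{diag}(\sigma_i)$ lists each eigenvalue of $R(\theta^*)^{-1}R(\theta)$ exactly $N$ times. Rescaling $\Sigma$ leaves $\mathcal L_\Sigma$ unchanged, so we may assume that $1$ is a median of the $\sigma_i$. Let $\Sigma'=\operatorname{diag}(\sigma'_i)$ be obtained by clipping each $\sigma_i$ to $[e^{-1/25},e^{1/25}]$.

*Step 1: reduction to $\Sigma'$.* Let $z_i^\top$ be the rows of $Z$, and put

$$
P=\sum_j\sigma_jz_jz_j^\top,\qquad P'=\sum_j(\sigma_j/\sigma_j')z_jz_j^\top .
$$

Holding $\Sigma'$ fixed,

$$
\frac{\partial}{\partial\sigma_i}\log\mathcal L_{\Sigma'}(\Sigma^{1/2}Z)=\frac\nu2\,z_i^\top\big[P^{-1}-(\sigma_i'P')^{-1}\big]z_i .
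$$

This is nonnegative when $\sigma'_i=\max_j\sigma'_j$ and nonpositive when $\sigma'_i=\min_j\sigma'_j$. Undoing the clipping one coordinate at a time therefore gives $\mathcal L_{\Sigma'}(\Sigma^{1/2}Z)\ge\mathcal L_{\Sigma'}(\Sigma'^{1/2}Z)$. Hence

$$
\mathbb E_\Sigma\mathcal L_{\Sigma'}^{-1/2}\le\mathbb E_{\Sigma'}\mathcal L_{\Sigma'}^{-1/2}=\mathbb E_I\mathcal L_{\Sigma'}^{1/2}.
$$

By the Cauchy–Schwarz inequality,

$$
\mathbb E_I\mathcal L_\Sigma^{1/2}\le\big(\mathbb E_I\mathcal L_{\Sigma'}^{1/2}\big)^{1/2}\big(\mathbb E_\Sigma\mathcal L_{\Sigma'}^{-1/2}\big)^{1/2}\le\mathbb E_I\mathcal L_{\Sigma'}^{1/2}.
$$

*Step 2: the clipped problem.* Write $\Sigma'^{-1}=a(I+B)$, where $B=\operatorname{diag}(b_i)$ has trace zero. Then $|\log a|\le1/25$ and $\|B\|_2\le0.1$.

The number $b_0=1/a-1$ is a median of the $b_i$, so $\nu b_0^2\le2\|B\|_F^2$. Therefore $\sum_i(b_i-b_0)^2\le3\|B\|_F^2$. Since $|b_i-b_0|\ge c\min\{|\log\sigma_i|,1\}$, we obtain

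$$
\|B\|_F^2\ge cN\Delta(\theta,\theta^*)^2 . \tag{7}
$$

Let $U=Z(Z^\top Z)^{-1/2}$ and $\xi=\|U^\top BU\|_F$. For $|x|\le0.1$ we have $x-0.6x^2\le\log(1+x)\le x-0.4x^2$. Hence

$$
\log\mathcal L_{\Sigma'}(Z)\le-0.2\,p\|B\|_F^2-\tfrac\nu2\operatorname{Tr}(U^\top BU)+0.3\,\nu\xi^2 . \tag{8}
$$

The matrix $U$ is independent of $Z^\top Z$, so $\mathbb E[ZZ^\top\mid U]=\nu UU^\top$. For $0<\tau\le1/24$, Jensen's inequality gives

$$
\mathbb Ee^{-\tau\nu\operatorname{Tr}(U^\top BU)}\le\mathbb Ee^{-\tau\operatorname{Tr}(Z^\top BZ)}=\det(I+2\tau B)^{-p/2}\le e^{1.2\tau^2p\|B\|_F^2}. \tag{9}
$$

For distinct columns $u_1,u_2$ of $U$,

$$
\mathbb E(u_1^\top Bu_1)^2=\frac{2\|B\|_F^2}{\nu(\nu+2)},\qquad \mathbb E(u_1^\top Bu_2)^2=\frac{\|B\|_F^2}{(\nu-1)(\nu+2)} .
$$

Thus $\nu\,\mathbb E\xi^2\le p(p+1)\|B\|_F^2/\nu\le p\|B\|_F^2/8$.

The matrix $U$ is distributed as $p$ columns of a Haar matrix in $SO(\nu)$, and $\xi$ is a $1$-Lipschitz function of that matrix in the Frobenius norm. Every such function satisfies $\Pr(\xi\ge\mathbb E\xi+s)\le e^{-c\nu s^2}$ (Meckes, 2019, Theorem 5.17). Using $\xi^2\le2\mathbb E\xi^2+2(\xi-\mathbb E\xi)_+^2$, we find for a small absolute $\tau$ that

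$$
\mathbb Ee^{0.6\tau\nu\xi^2}\le2e^{0.15\tau p\|B\|_F^2}. \tag{10}
$$

Combining (8)–(10) by Cauchy–Schwarz yields $\mathbb E_I\mathcal L_{\Sigma'}^\tau\le\sqrt2\,e^{-0.1\tau p\|B\|_F^2}$. Since $\mathbb E_I\mathcal L_{\Sigma'}=1$, Hölder's inequality gives $\mathbb E_I\mathcal L_{\Sigma'}^{1/2}\le(\mathbb E_I\mathcal L_{\Sigma'}^\tau)^{1/(2-2\tau)}$. Now apply (7). ∎

### Proof of Theorem 2

We follow the likelihood-ratio method of Ibragimov and Has'minskii (1981).

*Step 1: the score.* Under the parameter $\theta$, with $\mathbf H=I_N\otimes H_u(\theta)$ and $U$ as above,

$$
\partial_u\log\mathcal L(\theta)=\tfrac\nu2\operatorname{Tr}(U^\top\mathbf HU)-\tfrac p2\operatorname{Tr}\mathbf H=\tfrac12\mathbb E\big[\operatorname{Tr}(Z^\top\mathbf HZ)-p\operatorname{Tr}\mathbf H\,\big|\,U\big].
$$

For $s\ge2$, the $L^s$ norm of a centered Gaussian quadratic form is at most $s$ times its standard deviation. Consequently

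$$
\big(\mathbb E_\theta\|\nabla\log\mathcal L(\theta)\|^s\big)^{1/s}\le Cs\,\bar\gamma\sqrt{qNp}. \tag{11}
$$

*Step 2: small cells.* Let $\Omega\subset\mathbb R^q$ be a convex body and let $\varphi$ be continuously differentiable. With $s=2q$, and with norms taken under the uniform probability on $\Omega$,

$$
\sup_\Omega|\varphi|\le\|\varphi\|_{L^s}+2\operatorname{diam}(\Omega)\|\nabla\varphi\|_{L^s}. \tag{12}
$$

To see this, integrate $\nabla\varphi$ along the segment from a fixed $x$ to $y$, take the $L^s$ norm in $y$, and use $\int_0^1v^{-q/s}dv=2$.

Tile $\mathbb R^q$ by closed cubes of side $a=1/(q\bar\gamma\sqrt{Np})$. Their intersections $\Omega$ with $\Theta$ that have nonempty interior cover $\Theta$. Put

$$
\psi(\theta)=\gamma\sqrt{Np}\,\min\{\|\theta-\theta^*\|,\delta\},\qquad\psi_\Omega=\min_\Omega\psi .
$$

Then $\psi\le\psi_\Omega+1$ on $\Omega$. Applying (12) to $\mathcal L^{3/(4s)}$ gives

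$$
\sup_\Omega\mathcal L^{3/4}\le\frac{2^s}{|\Omega|}\int_\Omega\mathcal L^{3/4}X\,d\theta,\qquad X=1+\Big(\frac{2a\sqrt q}{s}\|\nabla\log\mathcal L\|\Big)^s .
$$

The variable $X$ depends on $Y$ only through its column space. Cauchy–Schwarz and a change of measure therefore give $\mathbb E[\mathcal L^{3/4}X]\le(\mathbb E\mathcal L^{1/2})^{1/2}(\mathbb E_\theta X^2)^{1/2}$. By Lemma 1 and (11), there is an absolute $c'>0$ with

$$
\mathbb E\sup_\Omega\mathcal L^{3/4}\le C^qe^{-4c'\psi_\Omega^2}.
$$

*Step 3: summation.* Let $x=\gamma\delta\sqrt{Np}$. Since $\psi^2\le2\psi_\Omega^2+2$ on $\Omega$,

$$
\mathbb E\sup_\Theta\mathcal L^{3/4}e^{c'\psi^2}\le C^q\sum_\Omega\Big(e^{-2c'Np\gamma^2\operatorname{dist}(\theta^*,\Omega)^2}+e^{-2c'x^2}\Big).
$$

Summing one coordinate at a time bounds the total of the first terms by $(Cq\bar\gamma/\gamma)^q$. The number of cells is at most

$$
(2+\delta_0/a)^q\le(q\bar\gamma/\gamma)^q(\delta_0/\delta)^q(2+x)^q .
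$$

By hypothesis $(\delta_0/\delta)^qe^{-c'x^2}\le1$, and for every $x$ we have $(2+x)^qe^{-c'x^2}\le(C\sqrt q)^q$. The expectation is therefore at most $\exp\{Cq\log(2q\bar\gamma/\gamma)\}$. Markov's inequality gives (5) with probability at least $1-e^{-t}$.

*Step 4: the between-response matrix.* By (3), the matrix $\Gamma^{*-1/2}\hat\Gamma\,\Gamma^{*-1/2}$ lies between the two matrices $e^{\pm\bar\lambda\|\hat\theta-\theta^*\|}Z^\top Z/\nu$. With probability at least $1-2e^{-v^2/2}$, all singular values of $Z$ are within $\sqrt p+v$ of $\sqrt\nu$ (Davidson and Szarek, 2001, Theorem II.13). Taking $v^2=2(t+\log2)$ gives (6). ∎

### Spectral representation and three classical inequalities

From now on A1–A3 hold. Put $m=n^{1/d}=L/h$. Since $m\ge1/h$, both $m$ and $\Lambda$ can be made as large as needed by decreasing $h_0$. Define

$$
w(\omega)=1+\|\omega\|^\beta,\qquad s_\theta(\omega)=\big(\omega^\top A(\theta)^{-1}\omega\big)^{1/2},\qquad f_\theta=\frac{e^{-W(s_\theta)}}{\sqrt{\det A(\theta)}} .
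$$

Let $e_x(\omega)=e^{\mathrm i\omega^\top x}$, and let $V$ be the complex span of $e_{x_1},\dots,e_{x_n}$. For $g=\sum_ia_ie_{x_i}$,

$$
\|g\|_\theta^2:=\int|g|^2f_\theta\,d\omega=\bar a^\top R(\theta)a .
$$

For $g\neq0$, write $\mathbb E_{g,\theta}$ for integration against the probability density $|g|^2f_\theta/\|g\|_\theta^2$.

The first three $\theta$-derivatives of $\log s_\theta(\omega)$ are bounded uniformly in $\omega\ne0$. Hence A2 gives, for some $c_0>0$,

$$
f_\theta\ge e^{-Cw},\qquad f_\theta\le Ce^{-2c_0w}\ \text{ for }\|\omega\|\ge1,\qquad|\partial_u^jf_\theta|\le Cw^jf_\theta\ \text{ for }j\le3. \tag{13}
$$

By the last bound, the functions $f_\theta$ are comparable to one another on the unit ball. So $\bar f:=w\sup_\theta f_\theta$ satisfies $\int e^{c_0w}\bar f\le C$. This also justifies differentiating under the integral. We will use the elementary bound

$$
\|\omega\|^{2j}\le(Cj)^{2j/\beta}e^{c_0w/2},\qquad j\ge1. \tag{14}
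$$

Let $[g]_s$ denote the root mean square of $|g|$ on $Q(0,s)$. In the following three facts, $C_d\ge1$ and $\ell_d\ge1$ depend only on $d$, as does the integer $m_d$. The polynomial $T$ has degree at most $j$, where $j\ge1$.

**F1.** For $s'\ge s$, we have $\sup_{Q(0,s')}|T|\le(C_ds'/s)^j[T]_s$. This follows by expanding $T$ in products of Legendre polynomials.

**F2** (Madych and Nelson, 1992, Lemma 1). Divide a cube into $(m_d(j+1))^d$ equal subcubes, and let a subset $X$ of the cube meet each of them. Then the supremum of $|T|$ over the cube is at most $C_d^{\,j}\sup_X|T|$.

**F3** (Ingham–Kahane inequality; Komornik and Loreti, 2005, Chapter 8). If the $x_i$ are at least $\varsigma$ apart, then the mean of $|\sum_ia_ie_{x_i}|^2$ over any cube $Q(\omega_0,\ell_d/\varsigma)$ lies between $\|a\|^2/C_d$ and $C_d\|a\|^2$.

### Proof of Lemma 4

It suffices to show that

$$
\mathbb E_{g,\theta}\,e^{c_0w/2}\le e^{C\Lambda}\qquad\text{for all nonzero }g=\textstyle\sum_ia_ie_{x_i}. \tag{15}
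$$

Indeed, Markov's inequality then gives $\mathbb E_{g,\theta}w^j\le C\Lambda^j$ for $j\le3$. By (13), this yields $|a^\top\partial_u^jR\,a|\le C\Lambda^ja^\top Ra$ for real $a$. Put $r_1=\ell_dK/h$.

*Case $\Lambda=h^{-\beta}$.* By F3 and (13), $\|g\|_\theta^2\ge e^{-C\Lambda}r_1^d\|a\|^2$. Tile $\mathbb R^d$ by translates of $Q(0,r_1)$ and apply F3 to each of them. This gives

$$
\int_{\|\omega\|\ge1}e^{c_0w}|g|^2f_\theta\le C\int e^{-c_0w}|g|^2\le Cr_1^d\|a\|^2 .
$$

The unit ball contributes at most $C\|g\|_\theta^2$, so (15) follows.

*Case $\Lambda=m$.* Put $r=m^{1/\beta}$, so that $1\le r\le r_1$. Let $j=\lceil2edC_dLr_1\rceil$, so that $m\le j\le Cm$. Let $T$ be the Taylor polynomial of $g$ at $0$ of degree $j$. Since $|\omega^\top x_i|\le dL\|\omega\|_\infty$,

$$
|g(\omega)-T(\omega)|\le\|a\|_1\Big(\frac{\|\omega\|_\infty}{2C_dr_1}\Big)^{j+1}. \tag{16}
$$

By F3 and (16),

$$
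\|a\|_1\le C\sqrt n\,[g]_{r_1}\le C\sqrt n\,\big([T]_{r_1}+2^{-j}\|a\|_1\big).
$$

For large $m$ the last term can be absorbed on the left. Then F1 gives $\|a\|_1\le C\sqrt n\,(C_dr_1/r)^j[T]_r$. Substituting this in (16), we get for large $m$

$$
|g(\omega)-T(\omega)|\le C\sqrt n\,2^{-j}[T]_r\Big(\frac{\|\omega\|_\infty}{r}\Big)^{j+1}\le\frac12[T]_r\Big(\frac{\|\omega\|_\infty}{r}\Big)^{j+1}.
$$

In particular $[T]_r\le2[g]_r$. Another application of F1 gives

$$
|g(\omega)|\le C^m[g]_r\max\{1,\|\omega\|/r\}^{j+1}.
$$

By (14), $|g|^2\le C^m[g]_r^2\,e^{c_0w/2}$. Hence $\int e^{c_0w/2}|g|^2f_\theta\le C^m[g]_r^2$. By (13), $\|g\|_\theta^2\ge e^{-Cm}[g]_r^2$. This proves (15). ∎

### Proof of Lemma 5

We first show that the field can be predicted with exponentially small error on a large cube. We then use this to construct large subspaces of $V$ that are concentrated near a prescribed frequency.

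**Lemma 7.** *For every $D\ge1$ there is $\varepsilon\in(0,1)$, depending only on $D$ and the model constants, with the following property. Put $k=\varepsilon\Lambda$ and $S=\max\{L,Dk^{1-1/\beta}\}$. If $\Lambda$ is large enough, then for every $z\in Q(0,S)$ the distance from $e_z$ to $V$ in $L^2(\bar f)$ is at most $e^{-Dk}$.*

*Proof.* By duality, it suffices to bound $\Psi(x)=\langle e_x,\psi\rangle_{L^2(\bar f)}$ for unit vectors $\psi\perp V$. Such a function vanishes at every location. We start from the Taylor argument of Madych and Nelson (1992).

By (14), the Taylor remainder of $\Psi$ of degree $j$ at $z$ is at most $(C\|x-z\|_\infty\,j^{1/\beta-1})^{j+1}$. Let $X\subset Q(z,s)$ be as in F2, and let $s'\ge s$. Applying F2 and F1 to the Taylor polynomial gives, for some $C_1\ge1$,

$$
\sup_{Q(z,s')}|\Psi|\le(C_1s'/s)^j\sup_X|\Psi|+\big(C_1s'j^{1/\beta-1}\big)^{j+1}. \tag{17}
$$

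By A3 there is $C_2$ such that, for $s=C_2jh$, the locations in any cube $Q(z,s)\subset Q(0,L)$ can serve as $X$. Take

$$
j=\lfloor c_1\Lambda\rfloor,\qquad s'=s_*:=\frac{j^{1-1/\beta}}{eC_1}.
$$

For a small $c_1\in(0,1)$ we have $s\le L$, because $\Lambda\le m$. We also have $s\le s_*$, because $\Lambda\le h^{-\beta}$. Then (17) gives

$$
|\Psi|\le e^{-c_1\Lambda}\quad\text{on }Q(0,\max\{L,s_*\}). \tag{18}
$$

If $\beta>1$, choose $\varepsilon\le c_1/D$ so small that $Dk^{1-1/\beta}\le s_*$. If $\beta<1$, take $\varepsilon=c_1/D$; then $Dk^{1-1/\beta}\le1\le L$ for large $\Lambda$. In both cases (18) proves the claim.

If $\beta=1$, then $S=\max\{L,D\}$. Suppose that $|\Psi|\le e^{-v}$ on $Q(0,\ell)$, where $\ell\ge1$ and $v$ is large. Apply (17) to every $X=Q(z,s)\subset Q(0,\ell)$, with

$$
s=\frac1{2eC_1},\qquad s'=2s,\qquad j=\Big\lfloor\frac v{\log(2eC_1)}\Big\rfloor .
$$

This gives $|\Psi|\le2e^{-j}\le e^{-c_2v}$ on $Q(0,\ell+s)$, for a constant $c_2\in(0,1)$. Start from (18), repeat this step $\lceil D/s\rceil$ times, and take $\varepsilon=c_1c_2^{\lceil D/s\rceil}/D$. ∎

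The dimension count in the next lemma is in the spirit of Landau (1967).

**Lemma 8.** *For every $\eta\in(0,1)$ there are $\varepsilon,c_\eta>0$, depending only on $\eta$ and the model constants, with the following property. Put $k=\varepsilon\Lambda$ and $r=k^{1/\beta}$. If $\Lambda$ is large enough and $\|\omega_0\|\le r$, there is a subspace $\mathcal U(\omega_0)\subset V$ of dimension at least $c_\eta n$ such that*

$$
\mathbb E_{g,\theta}\big[w\,\mathbf 1\{\|\omega-\omega_0\|>\eta r\}\big]\le\tfrac12\qquad\text{for all }0\neq g\in\mathcal U(\omega_0),\ \theta\in\Theta .
$$

*Proof.* By (13) there is $C_0\ge1$ such that $f_\theta\ge e^{-C_0k}$ on $\mathcal B(0,2k^{1/\beta})$ for every $k\ge1$. Take $\varepsilon$ and $S$ from Lemma 7 with $D=6eC_0\sqrt d/\eta$. Put

$$
J=\lceil2C_0k\rceil,\qquad b=\frac{e\sqrt d}{\eta r},\qquad G_0(\omega)=\prod_{l=1}^d\Big(\frac{\sin\big(b(\omega-\omega_0)_l\big)}{b(\omega-\omega_0)_l}\Big)^J .
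$$

Then $J\le Dk$ and $bJ\le S/2$. The function $G_0$ has three properties:

- It equals $\int e_x\,d\mu(x)$ for a complex measure $\mu$ of total variation $1$ supported in $Q(0,bJ)$.
- Outside $E:=\mathcal B(\omega_0,\eta r)$, we have $|G_0|\le e^{-J}$.
- On $Q_0:=Q(\omega_0,1/(b\sqrt d))\subset E$, we have $G_0\ge e^{-J/4}$, because $\sin x/x\ge e^{-x^2/4}$ for $|x|\le1$.

Let $\mathcal Z=(\pi b\sqrt d\,\mathbb Z^d)\cap Q(0,S/2)$. Its cardinality $n'$ is at least $(S/(2\pi b\sqrt d))^d=c(\eta Sr)^d$. If $\Lambda=m$, then $Sr\ge k=\varepsilon m$. If $\Lambda=h^{-\beta}$, then $Sr\ge Lr=\varepsilon^{1/\beta}m$. In both cases $n'\ge2c_\eta n$ for some $c_\eta>0$.

For $a\in\mathbb C^{\mathcal Z}$, let $\psi_a=G_0\sum_{z}a_ze_z$, and let $g_a$ be its orthogonal projection onto $V$ in $L^2(\bar f)$. The functions $e_z$, $z\in\mathcal Z$, are orthogonal on $Q_0$, and $|Q_0|\ge1$ for large $\Lambda$. Hence

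$$
\|\psi_a\|_\theta^2\ge e^{-J/2}e^{-C_0k}\|a\|^2\ge e^{-J}\|a\|^2. \tag{19}
$$

Consider the nonnegative Hermitian form

$$
\mathcal E(a)=\int|\psi_a-g_a|^2\bar f+\int_{E^c}|\psi_a|^2\bar f .
$$

Each $G_0e_z$ is an integral of exponentials $e_x$, $x\in Q(0,S)$, against a measure of total variation $1$. By Lemma 7 it lies within $e^{-J}$ of $V$. Together with the bound on $G_0$ outside $E$, this shows that $\mathcal E$ has trace at most $Cn'e^{-2J}$. So $\mathcal E(a)\le2Ce^{-2J}\|a\|^2$ on a subspace of dimension at least $n'/2$.

For $a$ in that subspace, (19) and $f_\theta\le\bar f$ give $\|g_a\|_\theta^2\ge\frac14e^{-J}\|a\|^2$ when $J$ is large. Moreover,

$$
\int_{E^c}w|g_a|^2f_\theta\le2\mathcal E(a)\le Ce^{-J}\|g_a\|_\theta^2 .
$$

The map $a\mapsto g_a$ is injective on this subspace, and its image is the required $\mathcal U(\omega_0)$. ∎

We now prove Lemma 5. Let $\varsigma=\|\theta-\theta'\|>0$. By A1 and compactness, $A(\theta)^{-1}-A(\theta')^{-1}$ has spectral norm $\mu\ge c\varsigma$. After exchanging $\theta$ and $\theta'$ if necessary, it has a unit eigenvector $v$ with eigenvalue $\mu$.

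Write $\log(f_{\theta'}/f_\theta)=a_0+\Phi$, where $a_0$ does not depend on $\omega$ and $\Phi=W(s_\theta)-W(s_{\theta'})$. On $\mathcal B(rv,r/4)$ we have $s_\theta^2-s_{\theta'}^2\ge\mu r^2/2$, and both $s_\theta$ and $s_{\theta'}$ are of order $r$. Hence A2 gives constants $c_3,C_3$ such that, for all large $r$,

$$
\Phi\ge c_3\varsigma r^\beta\ \text{ on }\mathcal B(rv,r/4),\qquad|\Phi|\le C_3\varsigma w\ \text{ for all }\omega\ne0 .
$$

Choose $\eta\le1/4$ with $C_3\eta^\beta\le c_3/4$, and apply Lemma 8. Jensen's inequality, used in both directions, gives

$$
\mathbb E_{g,\theta}\Phi\ \le\ \log\frac{\|g\|_{\theta'}^2}{\|g\|_\theta^2}-a_0\ \le\ \mathbb E_{g,\theta'}\Phi .
$$

For $g\in\mathcal U(rv)$, the ball $\mathcal B(rv,\eta r)$ has probability at least $1/2$, because $w\ge1$. The left side is then at least $\frac12c_3\varsigma k-\frac12C_3\varsigma$. For $g\in\mathcal U(0)$, the right side is at most $\frac14c_3\varsigma k+\frac32C_3\varsigma$. For large $\Lambda$, the first bound exceeds the second by at least $c\Lambda\varsigma$.

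By the Courant–Fischer theorem, the numbers $\log\lambda_i$ contain two groups, each of size at least $c_\eta n$, that are separated by at least $c\Lambda\varsigma$. Any $a\in\mathbb R$ is at distance at least $c\Lambda\varsigma/2$ from one of the two groups. Hence $\Delta(\theta,\theta')^2\ge cn\min\{\Lambda^2\varsigma^2,1\}$. ∎

### Proof of Theorem 6

*(a)* By Lemmas 4 and 5, we have $\bar\lambda\le C\Lambda$, and (4) holds with

$$
\bar\gamma=C\Lambda\sqrt n,\qquad\gamma=c\Lambda\sqrt n,\qquad\delta=1/\Lambda .
$$

Since $\Lambda\le n$ and $n$ is large, $Np\gamma^2\delta^2=c^2Nnp$ exceeds $Cq\log(\delta_0\Lambda)$. Also $\chi\le Ct$. By Theorem 2, with probability at least $1-2e^{-t}$ we have (6) and

$$
F(\theta)-F(\theta^*)\ge c_4\min\{\Lambda^2\|\theta-\theta^*\|^2,1\}-\frac{Ct}{Nnp}\qquad\text{for all }\theta\in\Theta . \tag{20}
$$

The last term can be made smaller than any given constant by decreasing $c$ in the condition $t\le cNn$. Taking $\theta=\hat\theta$ proves the first bound. Then $\bar\lambda\|\hat\theta-\theta^*\|\le C\sqrt{t/(Nnp)}$, and (6) proves the second.

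*(b)* Choose $\theta,\theta'\in\Theta$ at distance $2c\Lambda^{-1}\sqrt{t/(Nnp)}$. For small $c$, inequality (3) gives $|\log\lambda_i|\le\sqrt{t/(Nnp)}\le1$. With the same $\Gamma^*$, the Kullback–Leibler divergence between the two laws is

$$
\frac{Np}2\sum_i(\lambda_i-1-\log\lambda_i)\le\frac{Np}2\sum_i\log^2\lambda_i\le t .
$$

When the divergence is at most $t$, every test errs with probability at least $e^{-t}/4$ under one of the two laws (Tsybakov, 2009, Theorem 2.2). Apply this to the test that selects the parameter nearer to $\tilde\theta$.

*(c)* Fix $\theta$ and a unit vector $u$. Write $R(\theta+su)=R(\theta)^{1/2}(I+E(s))R(\theta)^{1/2}$. Let the columns of $U$ be an orthonormal basis for the column space of $\mathbf R(\theta)^{-1/2}Y$. Then

$$
F(\theta+su)-F(\theta)=\frac1n\log\det(I+E(s))+\frac1p\log\det\big(U^\top(I+I_N\otimes E(s))^{-1}U\big).
$$

The $j$-th derivative at $s=0$ is a finite sum of normalized traces. Each is the trace of a product of copies of $U$, $U^\top$ and derivatives of $E$ whose orders add up to $j$. Lemma 4 therefore gives, for every $Y$ of full rank,

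$$
|\partial_u^jF(\theta)|\le C\Lambda^j,\qquad j=1,2,3. \tag{21}
$$

Work on the event (20). For $0<\tau\le1$, add the inequalities (20) at the two points $\theta^*\pm\tau u/\Lambda$, and expand using (21):

$$
\frac{\tau^2}{\Lambda^2}\,u^\top\nabla^2F(\theta^*)u\ge2c_4\tau^2-C\tau^3-\frac{Ct}{Nnp}.
$$

Fix a small $\tau$, and then decrease $c$ in the condition $t\le cNn$. This yields $\nabla^2F(\theta^*)\succeq c_4\Lambda^2I$. By (21) and polarization, $\nabla^2F$ is $C\Lambda^3$-Lipschitz. The stated Hessian bounds therefore hold on $\mathcal B(\theta^*,2\zeta/\Lambda)$ for a small $\zeta\le1/2$.

Some point of the net lies within $\zeta'/\Lambda$ of $\theta^*$. By (21),

$$
F(\hat\theta)\le F(\theta_0)\le F(\theta^*)+C\zeta'
$$

for every global minimizer $\hat\theta$. For small $\zeta'$ and $c$, inequality (20) places $\theta_0$ and every such $\hat\theta$ within $\zeta/(2\Lambda)$ of $\theta^*$. Hence

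$$
\hat\theta\in\mathcal B(\theta_0,\zeta/\Lambda)\subset\mathcal B(\theta^*,2\zeta/\Lambda).
$$

Strong convexity on the larger ball shows that $\hat\theta$ is unique and that STAGE-II returns it. ∎
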